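# The least predefined time of consensus protocols under switching topologies: hardness and near-tight bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest gain that makes a fixed-time consensus protocol meet a deadline is determined by the least upper bound of its settling time. This paper studies how closely that bound can be computed when all possible topologies are known. We consider $n$ scalar integrators with a common gain, switching arbitrarily within a finite collection of connected undirected weighted graphs. Two standard protocols are analyzed, with any fixed admissible rational parameters, either without disturbances or with disturbances up to half the usual robustness bound. For the node-wise protocol, no polynomial-time rule gives a safe bound within a factor $2^{n^{1-\delta}}$ of the least one, for any $\delta>0$, unless $\mathrm P=\mathrm{NP}$. A factor $2^{O(n\ln n)}$ is attainable. The hard instances use exponentially small weights and no prescribed dwell time. For the edge-wise protocol, linear programming gives a safe bound within a factor $O(\ln^5 n)$ of the least one on every collection. Thus, the protocol that is cheaper to run is far harder to tune.

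## 1. Introduction

A consensus protocol is fixed-time convergent when its settling time has a bound that does not depend on the initial state [2, 3, 4]. Any such bound can be turned into a deadline by scaling the gain. A bound that is too large by some factor therefore produces a gain that is too large by the same factor. This overestimation is called the slack, and the distinction between an upper bound and the least upper bound is central to predefined-time control [5].

For a standard family of scalar systems, the least upper bound is known in closed form [6]. Aldana-López, Gómez-Gutiérrez, Defoort, Sánchez-Torres and Muñoz-Vázquez [1] used it to design two robust consensus protocols. The *node-wise* protocol applies a nonlinearity once, to the sum of the neighbor errors. The *edge-wise* protocol applies it to each neighbor error. They gave bounds in terms of the algebraic connectivity for the first protocol on static networks and for the second on switching networks. They gave no bound for the first protocol under switching, a case also treated in [7, 8]. Remark 2 of [1] observes that the least upper bound would be the desirable choice, but that it requires complete knowledge of the system.

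We ask whether complete knowledge is enough. The two protocols give opposite answers.

- For the node-wise protocol, slack $2^{n^{1-\delta}}$ cannot be guaranteed in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorem 3).
- For the edge-wise protocol, slack $O(\ln^5n)$ can be guaranteed in polynomial time (Theorem 4). The bound of [1] can have slack of order $n^2$.

Both statements concern arbitrary switching among given connected undirected graphs, with weights written in binary, a common gain and fixed protocol parameters.

The closest complexity results concern linear systems. Deciding stability under switching is NP-hard [9], and so is deciding whether all products of given stochastic matrices converge to consensus [10]. In our setting every graph is connected and convergence always occurs, so the difficulty lies entirely in the settling time.

Several ideas come from earlier work. Geometrically weighted sums of sorted states were used in [11]. Exponential slowdown through an asymmetry created by switching is known for equal-neighbor averaging [12]; here the asymmetry comes from the nonlinearity. Our linear program combines flow relaxations of cut problems [13, 14], the layered representation of convex penalties [15], and the rounding of length-constrained flow duals into "moving cuts" [16].

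Section 2 fixes notation and states two external theorems. Section 3 analyzes the two protocols. Section 4 compares the resulting bounds with earlier ones, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Graph theory

A communication graph $\mathcal X$ is a connected undirected graph on $n\ge2$ vertices with weights $a_{ij}\geq0$. Its Laplacian is $Q=DD^T$, where $D$ is the weighted incidence matrix. If $a_{\min}$ is its least positive weight, its algebraic connectivity satisfies $\lambda_2(Q)\ge4a_{\min}/n^2$.

A switched network consists of a finite collection $\mathcal F=\{\mathcal X_l\}$ and a signal $\sigma(t)$ selecting the active graph. Each signal has some positive dwell time, but no common lower bound on it is imposed. We write $\lambda=\min_l\lambda_2(Q(\mathcal X_l))$.

For $x\in\mathbb R^n$ with mean $\bar x$, let
$$R(x)=\max_ix_i-\min_ix_i,\qquad r(x)=\|x-\bar x\mathbf 1\|,$$
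where $\|\cdot\|$ is the Euclidean norm. For every graph of $\mathcal F$,
$$R\le\sqrt2\,r,\qquad \sum_{i<j}(x_i-x_j)^2=nr^2,\qquad \|D^Tx\|\ge\sqrt\lambda\,r,\qquad\|Qx\|\ge\lambda r. \tag{1}$$

### 2.2. On approximation and metric embeddings

Let $\operatorname{ind}(G)$ be the largest size of an independent set in a simple graph $G$.

**Theorem 1** [17, 18]. *Let $\delta>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm estimates $\operatorname{ind}(G)$ within a factor $m^{1-\delta}$ for all graphs $G$ with a sufficiently large number $m$ of vertices.*

**Theorem 2** [19, 14]. *There is an absolute constant $c_0>0$ such that every pseudometric $d$ on $n\geq2$ points admits a random nonempty subset $A$ with*
$$\mathbb E\,|d(i,A)-d(j,A)|\ge c_0\,d(i,j)/\ln n\qquad\text{for all }i,j.$$

Square this inequality, apply Jensen's inequality and sum over pairs. It follows that some vector $x_i=d(i,A)$ satisfies
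$$|x_i-x_j|\le d(i,j)\ \text{ for all } i,j,\qquad \sum_{i<j}(x_i-x_j)^2\ge\frac{c_0^2}{\ln^2n}\sum_{i<j}d(i,j)^2. \tag{2}$$

## 3. Main results

### 3.1. Problem statement

Fix rational numbers $\alpha,\beta,p,q,k>0$ and $\zeta\ge0$ with $\nu:=kp<1<\mu:=kq$. For $s\geq0$, put
$$\psi(s)=(\alpha s^p+\beta s^q)^k,\qquad\phi(s)=\psi(s)+\zeta,\qquad\gamma=\int_0^\infty\frac{ds}{\psi(s)}<\infty .$$
Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on these parameters.

The agents obey $\dot x_i=u_i+d_i$. With a common gain $\kappa$, the protocols of [1] are
$$u_i=\kappa\,\phi(|e_i|)\operatorname{sign}e_i,\qquad e_i=\sum_ja_{ij}(x_j-x_i), \tag{A}$$
$$u_i=\kappa\sum_j\sqrt{a_{ij}}\,\phi(|e_{ij}|)\operatorname{sign}e_{ij},\qquad e_{ij}=\sqrt{a_{ij}}(x_j-x_i). \tag{B}$$
Solutions are absolutely continuous, with $\operatorname{sign}0\in[-1,1]$. In (B), the two ends of an edge use opposite values. This class contains the Filippov solutions. Differential relations are understood almost everywhere.

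Fix $\chi\in[0,\tfrac12]$. The disturbance $\Delta=(d_1,\dots,d_n)$ satisfies $\|\Delta\|\le\chi\kappa\zeta$ under (A) and $\|\Delta\|\le\chi\kappa\zeta\sqrt\lambda$ under (B). The choice $\chi=0$ gives the undisturbed problem, and $\chi=\frac12$ gives the conditions of [1] with a safety factor of two.

**Definition 1.** The *least predefined times* $T_A(\mathcal F)$ and $T_B(\mathcal F)$ are the suprema of the time needed to reach $R(x)=0$ under (A) and (B) with $\kappa=1$. The suprema run over initial states, switching signals, admissible disturbances and solutions.

By rescaling time, a deadline $T_c$ is guaranteed exactly when $\kappa\ge T/T_c$, where $T$ is $T_A$ or $T_B$. We set $\kappa=1$ from now on.

**Definition 2.** A *tuning rule with slack $g(n)$* is a deterministic polynomial-time algorithm that reads the rational adjacency matrices of $\mathcal F$, in binary, and returns a rational $\widehat T$ with $T\le\widehat T\le g(n)T$.

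### 3.2. Computing the least predefined time

#### 3.2.1. Analysis under consensus protocol (A)

Since $|d_i|\le\zeta/2$, for every $s>0$ we have
$$e_i\le-s\ \Rightarrow\ \dot x_i\le-\tfrac12\phi(s),\qquad\qquad e_i\le s\ \Rightarrow\ \dot x_i\le2\phi(s), \tag{3}$$
and the same implications hold for $-x$.

Sort the states as $y_1\ge\dots\ge y_n$. When $y_j>y_{j+1}$, let $F_j>0$ be the sum of $a_{ii'}(x_i-x_{i'})$ over agents $i$ among the highest $j$ and agents $i'$ among the others. Away from consensus, put $F=\max_jF_j$. Then $F\ge|e_i|$ and $F\ge a_{ii'}|x_i-x_{i'}|$ for all $i,i'$.

**Lemma 1.** *Before consensus, $\dot y_1\le-\zeta/2$ and $\dot y_n\ge\zeta/2$. Moreover, on every interval $[t_0,t_1]$ before consensus,*
$$\int_{t_0}^{t_1}\phi(F)\,dt\le\Omega\,R(x(t_0)),\qquad\Omega=4n^\mu(8n^{\mu+1})^n .$$

*Proof.* By Lemma A.2, we may assume that tied agents have equal velocities. If $y_j>y_{j+1}$, the errors of the highest $j$ agents sum to $-F_j$. Hence (3) and Lemma A.1 give
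$$\max_{i\le j}(-\dot y_i)\ge\tfrac12\phi(F_j/n)\ge\tfrac12n^{-\mu}\phi(F_j). \tag{4}$$
For the first such $j$, the highest $j$ agents are tied. This proves the claim on $y_1$, and the claim on $y_n$ is symmetric.

If $y_i<y_1$, take the largest $j<i$ with $y_j>y_{j+1}$. The agent of rank $i$ has error at most $F_j$. By (3) and (4),
$$\dot y_i\le4n^\mu\max_{i'<i}(-\dot y_{i'}).$$
Set $\xi=1/(8n^{\mu+1})$ and $U=\max_i\xi^i(-\dot y_i)>0$. Every term $\xi^i\dot y_i$ is at most $U/(2n)$, and one equals $-U$. Using (4) again,
$$\frac d{dt}\sum_i\xi^iy_i\le-\frac U2\le-\frac{\phi(F)}\Omega .$$
All states remain between their extreme values at $t_0$, and $\sum_i\xi^i\le1$. Integration completes the proof. ∎

In particular, $R$ never increases, so consensus persists once it is reached.

**Proposition 1.** *Every collection satisfies*
$$\frac1{4\phi(1)\sqrt n\,\lambda}\le T_A(\mathcal F)\le\frac{4n\Omega\gamma}\lambda .$$

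*Proof.* While the range falls from a value $R$ to $R/2$, (1) gives $F\ge\lambda R/(2n)$. By Lemma 1, this takes at most $\Omega R/\phi(\lambda R/(2n))$. Summing over successive halvings with Lemma A.1 gives the upper bound.

For the lower bound, keep active a graph attaining $\lambda$. Start from a corresponding eigenvector $x^0$ of norm $1/\lambda$, so that $|e_i(x^0)|\le1$. An agent maximizing $x_i-x_i^0$ has $e_i\le1$, and one minimizing it has $e_i\geq-1$. Thus $\|x(t)-x^0\|_\infty\le2\phi(1)t$, whereas $R(x^0)\ge1/(\lambda\sqrt n)$. ∎

We now encode a graph $G$ on $\{1,\dots,m\}$ in a collection $\mathcal F_G$. Throughout, $m$ is large in terms of the fixed parameters.

**Agents.** There are two *arms*, with agents $0^\pm,1^\pm,\dots,N^\pm$, where $N=(m+1)^2$. There is also one *buffer* for each edge of $G$. The buffers and the agents $0^\pm$ are called *ports*. Thus $2m^2\le n\le3m^2$.

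In each arm, the positions $1,\dots,N-1$ are divided into $m$ consecutive *blocks* of length $m+2$, indexed by the vertices of $G$. The first $m$ positions of a block are its *centers*.

**Graphs.** Put $\varepsilon=2^{-n^2}$. For each vertex $u$ of $G$ and each $b\in\{0,1,2\}$, the weights of $\mathcal X_{u,b}$ are the sums of the following contributions.

1. Consecutive agents of each arm are joined with weight $1$.
2. In each arm, every center $j\equiv b\pmod 3$ of block $u$ is joined to $j+1$ with weight $2m$ and to $j+2$ with weight $m$.
3. For each edge $uv$ of $G$, its buffer is joined with weight $1$ to $0^+$ if $u<v$, and to $0^-$ if $u>v$.
4. Every two ports are joined with weight $\varepsilon$.

We call contributions 1–3 *strong* and contribution 4 *weak*. All $3m$ graphs are connected, and all weighted degrees are at most $n$.

The mechanism is as follows. Cycling through the three graphs of $u$ makes block $u$ attenuate the pull of the weak edges exponentially. Using two adjacent vertices of $G$, however, lets their buffer carry disagreement between the arms through strong edges.

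**Lemma 2.** $\ln(\varepsilon T_A(\mathcal F_G))\ge c\,m\operatorname{ind}(G)$.

*Proof.* Let $I$ be a maximum independent set, and call its blocks *active*. Take $\Delta=0$ and cycle through the $3|I|$ graphs $\mathcal X_{u,b}$, $u\in I$, keeping each for a time $\tau$ to be chosen.

Let $S^\pm$ consist of the arm $\pm$ and the buffers that these graphs join strongly to $0^\pm$. Since $I$ is independent, the two sets are disjoint and no strong edge in use leaves either of them.

*Step 1: a profile on $S^+$.* Since $\mu>1$, we can fix $\varrho\in(\frac12,1)$ with $(2\varrho^3)^\mu>2$. On the arm, define $z_0=0$ and $z_{j+1}=z_j+g_j$, where for $1\le j<N$
$$g_j=\begin{cases}\varrho\,g_{j-1}&\text{if $j$ is a center of an active block},\\ 4m\,g_{j-1}&\text{if $j$ is one of the last two positions of an active block},\\ g_{j-1}&\text{otherwise}.\end{cases}$$
Each active block multiplies the gap by $16m^2\varrho^m\le\varrho^{m/2}$. The smallest gap occurs at the last active center, and we normalize it to $1$. Then
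$$1\le g_j\le g_0,\qquad g_{N-1}=16m^2,\qquad g_0\ge\varrho^{-m|I|/2}.$$
Put $f=g_0/m^3\ge1$, and let $z_i=-mf$ on the buffers of $S^+$.

*Step 2: average velocities.* Write $\tilde a^l_{ij}$ for the strong weights of graph $l$, and set
$$E_i^l=\sum_j\tilde a^l_{ij}(z_j-z_i)-f\,\mathbb 1_{\{i\text{ is a port}\}},\qquad v_i^l=\underline\phi(E_i^l-1).$$
Here $\underline\phi(s)=\phi(s)$ for $s>0$ and $\underline\phi(s)=-\phi(-s)$ for $s\le0$. Let $\bar v_i$ be the mean of $v_i^l$ over the graphs in use. We claim that
$$\bar v_i\ge-v_*\quad\text{for all } i\in S^+,\qquad v_*=\phi(16m^2+1). \tag{5}$$

Let $j$ be an active center and put $g=g_j$. Its unit edges contribute at least $-g$ to $E_j^l$. Contribution 2 adds at least $4\varrho mg$ in one graph, at least $-2mg/\varrho^2$ in two others, and nothing in the rest. Hence
$$\sum_lv_j^l\ge\phi\big((4\varrho m-2)g\big)-2\phi\big((2m/\varrho^2+2)g\big)-3m\,\phi(2g).$$
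Divide the right side by $\beta^k(mg)^\mu$. By Lemma A.1, as $m\to\infty$ the quotient tends, uniformly in $g\ge1$, to $(4\varrho)^\mu-2(2/\varrho^2)^\mu>0$. Thus $\bar v_j>0$.

For a buffer,
$$\sum_lv_i^l\ge3\phi((m-2)f)-3m\,\phi(2f)\ge3f^\mu\big(\beta^k(m-2)^\mu-m\,\phi(2)\big)>0 .$$
The remaining agents satisfy the following in every graph in use:

- at the last two positions of an active block, $E_j^l\ge(4m-1-3m)g_{j-1}\ge0$;
- at position $0$, $E_0^l\ge g_0-m^2f-f\ge0$;
- in an inactive block, $E_j^l=0$;
- at position $N$, $E_N^l=-16m^2$.

This proves (5).

*Step 3: comparison.* Define $z$ on $S^-$ in the same way, and put $R_0=f/(n\varepsilon)$. Start from $x_i=\pm(R_0/4+z_i)$ on $S^\pm$ and $x_i=0$ elsewhere. Since $|z_i|\le ng_0\le R_0/8$, the range never exceeds $R_0$. The weak part of each error is therefore at most $f$ in absolute value.

The functions $\omega_i(t)=\int_0^t(v_i^{\sigma(s)}-\bar v_i)\,ds$ are periodic. Choose $\tau$ so small that $|\omega_i|\le1/(2n)$. If $i$ attains
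$$\Psi=\min_{i\in S^+}(x_i-z_i-\omega_i),$$
then $x_j-x_i\ge z_j-z_i-1/n$ for every $j\in S^+$. Consequently $e_i\ge E_i^\sigma-1$ and $\dot x_i\ge v_i^\sigma$. By (5), $\dot\Psi\ge-v_*$.

It follows that $x_{0^+}(t)\ge R_0/4-1-v_*t$. The symmetric argument gives $x_{0^-}(t)\le-R_0/4+1+v_*t$. Thus $T_A\ge(R_0/4-1)/v_*$, and
$$\ln(\varepsilon T_A)\ge\tfrac12m|I|\ln(1/\varrho)-O(\ln m).\qquad∎$$

The converse estimate must cover every switching signal and every initial state.

**Lemma 3.** $\ln(\varepsilon T_A(\mathcal F_G))\le C\,m\operatorname{ind}(G)\ln m$.

*Proof.* Put $H=n^2(5m)^{m\operatorname{ind}(G)}$ and $\theta=1/(100n)$.

*Step 1: a barrier for each independent set $I$.* Let $\eta_N=0$. Going backwards, set $\eta_{j-1}=(4m+1)\eta_j+1$ if $j$ is a center of a block in $I$, and $\eta_{j-1}=\eta_j+1$ otherwise. Define $h=0$ on the ports and $h_{j+1}=h_j+\eta_j$ on both arms. Since $\eta_0\le N(4m+1)^{m|I|}$, we have $0\le h\le H$.

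Consider $\mathcal X_{u,b}$ with $u\in I$. The unit edges at a position $j\geq1$ contribute $\eta_j-\eta_{j-1}$ to $\sum_ia_{ji}(h_i-h_j)$. Contribution 2 adds at most $4m\eta_j$ at a center of block $u$, and is nonpositive elsewhere. Therefore
$$\sum_ia_{ji}(h_i-h_j)\le-1\quad\text{whenever $j$ is not a port.} \tag{6}$$

*Step 2: subdivision of time.* Consider a bounded time interval on which the range lies in $[R/2,R]$, with $R>0$. Assume that $\zeta=0$ or $\varepsilon R\ge1$. By Lemma A.1,
$$\phi(\varepsilon R)\le C\psi(\varepsilon R)\le C(\varepsilon/\theta)^\nu\phi(\theta R).$$
Since $\Omega=2^{O(n\ln n)}$ and $\varepsilon=2^{-n^2}$, for large $m$ we have
$$\Omega\,\phi(\varepsilon R)\le\phi(\theta R),\qquad(2\Omega/\theta+1)\,\varepsilon\le1. \tag{7}$$

Call a time *quiet* if $F\le\theta R$, and *loud* otherwise. By Lemma 1 and (7), the loud times have total measure at most $R/\phi(\varepsilon R)$. Lemma 1 and (3) also give $\int\max_i|\dot x_i|\,dt\le2\Omega R$. We can therefore cut the interval into at most $2\Omega/\theta+1$ pieces, on each of which every agent travels at most $\theta R$.

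Put $s=\varepsilon R/(8nH)$. For a piece $J$, let $\Delta_JR$ be the decrease of the range over $J$. We claim that
$$\tfrac12\phi(s)\,|J_{\rm quiet}|\le\Delta_JR+sH+2\phi(\varepsilon R)\,|J_{\rm loud}|. \tag{8}$$

*Step 3: proof of (8).* Let $I$ be the set of vertices $u$ such that some $\mathcal X_{u,b}$ is active at a quiet time of $J$. We may assume $I\ne\emptyset$. The endpoints of each strong edge of such a graph differ by at most $\theta R$ at that time, hence by at most $3\theta R$ throughout $J$.

In particular, every agent stays within $3n\theta R$ of a port, so some port is that close to the minimum. Any port $i$ within $\theta R$ of the maximum thus has weak error
$$\varepsilon\sum_{j\text{ port}}(x_j-x_i)\le\varepsilon\,(-R/2+5n\theta R)\le-\varepsilon R/4. \tag{9}$$

Suppose first that $I$ is independent. Take its barrier $h$ and let $\Psi=\max_i(x_i-sh_i)$, so that $y_1-sH\le\Psi\le y_1$. A maximizing agent $i$ lies within $sH\le\theta R$ of the maximum, and $x_j-x_i\le s(h_j-h_i)$ for all $j$. There are three cases.

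- At a quiet time, if $i$ is not a port, (6) gives $e_i\le-s$.
- At a quiet time, if $i$ is a port, (9) gives $e_i\le nsH-\varepsilon R/4\le-s$.
- At a loud time, $e_i\le nsH\le\varepsilon R$.

By (3), $\dot\Psi\le-\phi(s)/2$ at quiet times and $\dot\Psi\le2\phi(\varepsilon R)$ at loud times. Since the minimum does not decrease, integration gives (8).

Suppose instead that $I$ contains two adjacent vertices. Their buffer stays within $3\theta R$ of both $0^+$ and $0^-$. At the start of $J$, both arms then lie in one interval of length $3n\theta R$. One extreme state, say the maximum, is at distance at least $R/5$ from this interval. Throughout $J$, the maximum is therefore attained only by buffers. Their strong errors are nonpositive, so (9) gives $\dot y_1\le-\phi(s)/2$ on $J$. Again (8) holds.

*Step 4: summation.* Adding (8) over the pieces and using (7) bounds the quiet time by $6R/\phi(s)$. Including the loud time, halving the range takes at most
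$$7R\big/\phi\big(\varepsilon R/(8nH)\big).$$
By Lemma A.1, all these halvings together take at most $112\,nH\gamma/\varepsilon$. If $\zeta>0$, Lemma 1 shows that the remaining time after $R<1/\varepsilon$ is at most $1/(\varepsilon\zeta)$. Hence $\varepsilon T_A\le CnH$, which proves the lemma. ∎

**Theorem 3.** *In the setting of Section 3.1, protocol (A) has a tuning rule with slack $2^{O(n\ln n)}$. Unless $\mathrm P=\mathrm{NP}$, it has no tuning rule with slack $2^{n^{1-\delta}}$ for any $\delta>0$, even if that slack is required only for large $n$.*

*Proof.* The number $\lambda$ can be approximated within a constant factor in polynomial time. The first claim therefore follows from Proposition 1.

For the second claim, we may assume $\delta<\frac12$. The collection $\mathcal F_G$ is constructed in polynomial time. If a rule with the stated slack returns $\widehat T$ on it, Lemmas 2 and 3 give
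$$\operatorname{ind}(G)\le\frac{\ln(\varepsilon\widehat T)}{c\,m}\le C\operatorname{ind}(G)\ln m+Cm^{1-2\delta}.$$
For large $m$, this estimates $\operatorname{ind}(G)$ within a factor $m^{1-\delta}$. Theorem 1 then implies $\mathrm P=\mathrm{NP}$. ∎

**Remark 1.** The proof of Theorem 5 in the arXiv version of [8] argues that the undisturbed protocol (A) settles once a single graph has accumulated its static settling bound as active time. This would give $T_A\le|\mathcal F|\,n\gamma/\lambda$, and hence polynomial slack. That estimate does not hold in general: for $\mathcal F_G$ it equals $m^{O(1)}/\varepsilon$, contrary to Lemma 2. For the nonlinearities considered here, the fixed-time conclusion remains true by Proposition 1.

#### 3.2.2. Analysis under consensus protocol (B)

For an edge $ij$ of $\mathcal X_l$, put $\phi_{ij}(s)=\sqrt{a_{ij}}\,\phi(\sqrt{a_{ij}}\,s)$. Summing over the edges, define
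$$\mathcal E_l(x)=\sum_{ij}|x_i-x_j|\,\phi_{ij}(|x_i-x_j|),\qquad P_l(x)=\sum_{ij}\int_0^{|x_i-x_j|}\phi_{ij}(s)\,ds .$$
Lemma A.1 gives $\mathcal E_l\le(\mu+1)P_l$. Along solutions,
$$r\dot r=-\mathcal E_\sigma+(x-\bar x\mathbf 1)^T\Delta .$$
By (1), the last term is at most $\frac12\zeta\|D^Tx\|_1\le\frac12\mathcal E_\sigma$. Therefore
$$r\dot r\le-\tfrac12\mathcal E_\sigma(x). \tag{10}$$

**Lemma 4.** *For every $l$ and every nonconstant vector $x$,*
$$T_B(\mathcal F)\ge \frac{r(x)^2}{2(\mu+1)P_l(x)}.$$
*In particular, $T_B(\mathcal F)\ge c/(n\lambda)$.*

*Proof.* Keep $\mathcal X_l$ active, take $\Delta=0$ and start from $x$. The dynamics is the subgradient flow of the convex function $P_l$, so $P_l$ does not increase. Thus $\frac d{dt}r^2\ge-2(\mu+1)P_l(x)$, which gives the first claim.

For the second, take an eigenvector for $\lambda$ with $\|D^Tx\|=1$. Then $r^2=1/\lambda$ and $P_l(x)\le\phi(1)\|D^Tx\|_1\le n\phi(1)$. ∎

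We next associate a linear program with each graph $\mathcal X_l$ and each scale $h>0$. Put $\eta=h/(2n)$. Give every edge $ij$ the labels $b=1,\dots,2n$, with prices
$$c_{ij,1}=\phi_{ij}(\eta),\qquad c_{ij,b}=\phi_{ij}(b\eta)-\phi_{ij}((b-1)\eta)\quad(b\ge2).$$
A walk with one label chosen at each step is *admissible* if its labels sum to at most $2n$. Given numbers $w_{ij,b}\ge0$, let $\operatorname{dist}_w(i,j)$ be the least total $w$-weight of an admissible walk from $i$ to $j$. Such a walk exists because the graph is connected. Define
$$\Theta_l(h)=\max\Big\{\sum_{i<j}\operatorname{dist}_w(i,j)\ :\ w\ge0,\ \sum_{ij,b}c_{ij,b}w_{ij,b}\le1\Big\}. \tag{11}$$

This is a linear program of polynomial size. For each source $i$, introduce potentials $\pi_i(j,t)$ for $0\le t\le2n$, with
$$\pi_i(i,0)=0,\qquad \pi_i(j',t+b)\le\pi_i(j,t)+w_{jj',b}$$
for both orientations of every edge and all $t+b\le 2n$. Then replace $\operatorname{dist}_w(i,j)$ by a variable bounded above by every $\pi_i(j,t)$.

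**Lemma 5.** *For all $l$, $h>0$ and $x\in\mathbb R^n$,*
$$\sum_{i<j}(|x_i-x_j|-h)_+\le\Theta_l(h)\,\mathcal E_l(x), \tag{12}$$
$$h\,\Theta_l(h)\le C\,n\ln^3n\;T_B(\mathcal F). \tag{13}$$

*Proof.* Given $x$, take $w_{ij,b}=(|x_i-x_j|-b\eta)_+$. The triangle inequality gives $\operatorname{dist}_w(i,j)\ge(|x_i-x_j|-h)_+$. Since the prices telescope, $\sum c_{ij,b}w_{ij,b}\le\mathcal E_l(x)$. Rescaling $w$ proves (12).

For (13), let $w$ be optimal in (11). Sort the pair distances in decreasing order. The harmonic sum over all pairs is at most $1+2\ln n$, so some distance times its rank is at least $\Theta_l(h)/(1+2\ln n)$. We obtain $\omega>0$ and a set $\mathcal P$ of pairs such that
$$\operatorname{dist}_w\ge\omega\ \text{ on }\mathcal P,\qquad\omega|\mathcal P|\ge\frac{\Theta_l(h)}{1+2\ln n}.$$
Assign to each edge the length
$$\ell_{ij}=\min\Big\{h,\ \min_b\big[(b-1)\eta+h\,w_{ij,b}/\omega\big]\Big\},$$
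and let $d$ be the resulting shortest-path pseudometric.

Every pair in $\mathcal P$ has $d\ge h/2$. Otherwise, take a simple path of length less than $h/2=n\eta$ between its ends, and choose the minimizing label on each edge. These labels satisfy $\sum(b-1)<n$. The path has fewer than $n$ edges, so it is admissible. Its $w$-weight is less than $\omega/2$, a contradiction.

For $0<s<h$, the prices with $(b-1)\eta<s$ sum to $\phi_{ij}(\eta\lceil s/\eta\rceil)\ge\phi_{ij}(s)$. Hence
$$\int_0^{\ell_{ij}}\phi_{ij}(s)\,ds\le\sum_bc_{ij,b}\big(\ell_{ij}-(b-1)\eta\big)_+\le\frac h\omega\sum_bc_{ij,b}w_{ij,b}.$$
The vector $x$ that (2) provides for $d$ therefore satisfies
$$P_l(x)\le\frac h\omega,\qquad n\,r(x)^2\ge\frac{c_0^2\,|\mathcal P|\,h^2}{4\ln^2n}.$$
Lemma 4 now gives (13). ∎

Only $O(\ln n)$ scales are needed. Let $\hat\lambda$ be an integer power of four with $\lambda/8\le\hat\lambda\le\lambda$. Let $S\geq2$ be a power of two, bounded by a polynomial in $n$, such that
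$$\frac{S^{\nu-1}}{\alpha^k(1-\nu)}+\frac{S^{1-\mu}}{\beta^k(\mu-1)}\le n^{-3}. \tag{14}$$
Finally, put
$$r_0=\frac n{\sqrt{\hat\lambda}},\qquad h_0=\frac{r_0}{2nS},\qquad\mathcal H=\{2^jh_0:\ j=0,1,\dots;\ \ 2^jh_0\le2Sr_0\}.$$

**Theorem 4.** *In the setting of Section 3.1, the number*
$$\widehat T=\frac{32\ln S}n\,\max_l\sum_{h\in\mathcal H}h\,\Theta_l(h)+\frac2{n\hat\lambda} \tag{15}$$
*satisfies*
$$T_B(\mathcal F)\le\widehat T\le C\ln^5n\;T_B(\mathcal F).$$
*Consequently, protocol (B) has a tuning rule with slack $O(\ln^5n)$, independently of the weights and of the number of graphs.*

*Proof.* Put $s=r/r_0$. There are fewer than $n^2$ edges, so (1) gives $\|D^Tx\|_\infty\ge s$ and $\mathcal E_\sigma\ge s\psi(s)$. By (10),
$$\dot s\le-\frac{\psi(s)}{2r_0^2}. \tag{16}$$
By (14), the time spent before consensus with $s\notin[1/S,S]$ is at most $2r_0^2/n^3=2/(n\hat\lambda)$.

Now let $s\in[1/S,S]$. All differences $|x_i-x_j|$ are at most $2Sr_0$. By (1) and Minkowski's inequality,
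$$\Big(\sum_{i<j}(|x_i-x_j|-h_0)_+^2\Big)^{1/2}\ge\sqrt n\,r-nh_0\ge\frac{\sqrt n\,r}2 .$$
Together with (12), this yields
$$\frac{nr^2}4\le2\int_{h_0}^{2Sr_0}\sum_{i<j}(|x_i-x_j|-h)_+\,dh\le2\,\mathcal E_\sigma(x)\sum_{h\in\mathcal H}h\,\Theta_\sigma(h).$$
By (10), $\ln r$ decreases at rate at least $n/\big(16\max_l\sum_hh\,\Theta_l(h)\big)$. Its total decrease in this range is at most $2\ln S$. This proves $T_B\le\widehat T$.

Both $\ln S$ and $|\mathcal H|$ are $O(\ln n)$. Thus (13) bounds the first term of (15) by $C\ln^5n\,T_B$, and Lemma 4 bounds the second by $CT_B$.

It remains to treat irrational prices. By Lemma A.1, $c_{ij,b}\ge(\nu/b)\sqrt{a_{ij}}\,\psi(\sqrt{a_{ij}}\,b\eta)$. Polynomially many bits therefore suffice to compute a rational number in $[c_{ij,b}/2,c_{ij,b}]$. Using these numbers in (11) multiplies $\Theta_l(h)$ by a factor between $1$ and $2$. Replacing $\ln S$ by the integer $\log_2S$ completes the tuning rule. ∎

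## 4. Comparison and Discussion

Table 1 lists the available bounds. Here $M$ denotes the largest number of edges of a graph in $\mathcal F$.

| Protocol | Network | Bound | Slack |
|---|---|---|---|
| (A) | Static | $n\gamma/\lambda$, from [1] | $O(n^{3/2})$, by Proposition 1 |
| (A) | Switching | Proposition 1 | $2^{O(n\ln n)}$ |
| (A) | Switching | Any tuning rule | Not $2^{n^{1-\delta}}$, unless $\mathrm P=\mathrm{NP}$ |
| (B) | Switching | $M\gamma/\lambda$, from the argument of [1] | At least $n(n-1)/4$ in Example 1 |
| (B) | Switching | Theorem 4 | $O(\ln^5n)$ |

*Table 1. Slack relative to the least predefined time of the given network.*

The rule in Theorem 4 is an offline, centralized computation, and its constants have not been optimized. For small networks one should use the smaller of (15) and the spectral bound.

### 4.1. Comparison

In this subsection the graph is static and $\chi=0$. Under (B), agents tied at the maximum have a common velocity, and the forces between them cancel. Their speed is therefore the sum of $\phi_{ij}(|x_i-x_j|)$ over the edges leaving the tied set, divided by its size. The same holds at the minimum.

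**Example 1.** On the complete graph with unit weights, every agent is at distance at least $R/2$ from one of the extremes. Hence $\dot R\le-n\psi(R/2)$ and $T_B\le2\gamma/n$. The bound $M\gamma/\lambda=(n-1)\gamma/2$ is too large by a factor of at least $n(n-1)/4$.

It is natural to ask whether the slack in Theorem 4 can be made constant. For a connected graph $G$ on $m$ vertices, let
$$\operatorname{iso}(G)=\min_{0<|U|\le m/2}\frac{|\partial U|}{|U|},$$
where $\partial U$ is the set of edges leaving $U$. The best polynomial-time approximation factor for this number that we know of is $O(\sqrt{\ln m})$ [20].

**Proposition 2.** *Let $\zeta>0$ and $\chi=0$. A tuning rule with constant slack for (B), even on static graphs only, would approximate $\operatorname{iso}(G)$ within a constant factor in polynomial time.*

*Proof.* Assume that $m$ is large. Replace each vertex of $G$ by a clique of $m^2$ agents with edge weight $4^{m^2}$. For each edge of $G$, join all pairs from the two corresponding cliques with weight $m^{-4}$. Choose one representative per clique, and reset the weight between every two representatives to $1$.

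Write $\iota=\operatorname{iso}(G)\in[2/m,m]$ and $K=(m\iota)^{1/\mu}\in[1,m^2]$. It suffices to show that $T_B$ is within constant factors of $K/\iota=m^{1/\mu}\iota^{1/\mu-1}$.

Let $U$ attain $\iota$. Set $x=K$ on its cliques and $x=0$ elsewhere. Then $r^2\ge m^2|U|K^2/2$, and
$$P(x)\le|\partial U|\,m^2K\phi(1)+m|U|K\phi(K)\le2\phi(1)\,m^2|U|K\iota .$$
Lemma 4 gives $T_B\ge cK/\iota$.

Conversely, $\lambda\ge4/n^2$, so (16) shows that the range falls below $2^m$ in time $o(1/m)$. From then on,
$$-\dot R\ge\max\{\zeta\iota,\ \psi(R/2)/m\}. \tag{17}$$
Indeed, if one of the two extreme sets splits a clique, its speed is at least $2^{m^2}\zeta/m^3$, which exceeds the right side. Otherwise both are unions of cliques. The smaller one then has speed at least $\zeta\iota$. Also, as in Example 1, the edges between representatives give a combined speed of at least $m\psi(R/2)/m^2$.

Integrating (17), with the first term for $R\le K$ and the second for $R>K$, gives $T_B\le CK/\iota$. ∎

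## 5. Conclusion

For scalar agents switching arbitrarily among known connected undirected weighted graphs, the two protocols of [1] differ sharply in how accurately they can be tuned. The least common gain of the edge-wise protocol can be computed in polynomial time up to a polylogarithmic factor. For the node-wise protocol, nearly exponential overestimation is unavoidable on some networks unless $\mathrm P=\mathrm{NP}$. No fixed admissible choice of the exponents removes this obstruction.

The hardness proof uses exponentially small weights, a number of graphs that grows with $n$, and no prescribed dwell time. We have not determined whether hardness persists when any of these is restricted, nor whether the exponent $5$ in Theorem 4 is optimal.

## Appendix A. Some useful inequalities

**Lemma A.1.** *For $s>0$ and $0<\xi\le1$,*
$$\xi^\mu\psi(s)\le\psi(\xi s)\le\xi^\nu\psi(s),\qquad\phi(\xi s)\ge\xi^\mu\phi(s),\qquad\psi(s)\ge\max\{\alpha^ks^\nu,\beta^ks^\mu\}.$$
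*Moreover, $\phi(s)/s^\mu\to\beta^k$ as $s\to\infty$. If $a,R>0$ and $R_j=2^{-j}R$, then*
$$\sum_{j\ge0}\frac{R_j}{\phi(aR_j)}\le\frac{2\gamma}a .$$

*Proof.* The first claims follow from the definition of $\psi$ and from $\xi^q\le\xi^p\leq 1$. For the last one, monotonicity gives $R_j/\phi(aR_j)\le2\int_{R_{j+1}}^{R_j}ds/\psi(as)$, and we sum over $j$. ∎

**Lemma A.2.** *The order statistics of finitely many absolutely continuous functions are absolutely continuous. At almost every time, any two of the functions or order statistics that have equal values also have equal derivatives.*

*Proof.* Order statistics are Lipschitz functions of their arguments. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Apply this to each difference. ∎
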